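\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\begin{document}

\title{Quantum bilinear optimization: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Berta, Fawzi and Scholz that their hierarchy of semidefinite programs (SDPs) bounds the value of a quantum bilinear program from above and converges to it. In infinite dimensions the known proof rests on Tomita--Takesaki theory. We give a short, self-contained proof whose deepest tools are the polar decomposition and the spectral theorem. The positivity that the hierarchy requires comes from replacing a Hermitian matrix by its positive part in a least-squares problem, followed by an average over one real parameter. Neither complex analysis, nor the modular group, nor a Positivstellensatz is needed.
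\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

To limit what two parties can gain from entanglement, one has to bound an optimization over Hilbert spaces of every dimension. The standard tool is the SDP hierarchy of Navascu\'es, Pironio and Ac\'in (NPA)~\cite{NPA08,PNA10,DLTW08}. For bilinear objectives and affine constraints, Berta, Fawzi and Scholz~\cite{BFS16} found a hierarchy with further positivity conditions, and applied it to games, channel coding and randomness extractors.

A two-prover game shows what these conditions ask for. The players share a state $\psi$, and the measurement operators $E_\alpha\succeq0$ of the first player commute with the measurement operators $D_\beta\succeq0$ of the second. The first level of the hierarchy requires that the probabilities $\ip{\psi}{E_\alpha D_\beta\psi}$ form an off-diagonal block of a positive semidefinite matrix \emph{all} of whose entries are non-negative. The Gram matrix of the vectors $E_\alpha\psi$ and $D_\beta\psi$ does not qualify, since $\ip{E_\alpha\psi}{E_{\alpha'}\psi}$ can be negative. In finite dimensions one repairs this by transposing the operators of one player over to the other side. However, commuting strategies cannot always be approximated by finite-dimensional ones~\cite{JNVWY20}. The main difficulty is therefore to find a substitute for the transpose on an arbitrary Hilbert space.

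\subsection{Results}

We give a new proof of the main theorem of~\cite{BFS16}, for all levels and all Hilbert spaces (Theorem~\ref{thm:main}). The substitute for the transpose used in~\cite{BFS16} is an anti-unitary $J$ that exchanges an operator algebra with its commutant. Its existence, quoted there from Woronowicz~\cite{Wor72}, is one half of Tomita's theorem~\cite{Tak70}. The shortest proofs of that theorem known to us~\cite{RvD77,Sor23} study the modular group by complex analysis.

Our main contribution is to replace this input by three short steps. Taking positive parts gives an inequality for resolvents (Lemma~\ref{lem:resolvent}). Averaging turns it into an inequality for $J$ (Lemma~\ref{lem:average}). Reading the latter as a statement about Gram matrices gives the required commutation relations (Proposition~\ref{prop:swap}). To our knowledge this argument is new; the origins of its ingredients are given in Section~\ref{sec:earlier}. For the convergence we apply the compactness argument of~\cite{NPA08,PNA10} directly to the hierarchy. That part contains no new idea, and is included so that the proof is complete.

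\subsection{Organization of the Paper}

Section~\ref{sec:bilinear} recalls the programs and states the theorem. Section~\ref{sec:upper} proves that every level is an upper bound and compares the argument with earlier ones. The convergence is proved in Appendix~\ref{app:convergence}.

\section{Bilinear Optimization}\label{sec:bilinear}

\subsection{Setup}

The data are a real $N\times M$ matrix $A$, a set $\cG$ of real affine functions of $z_1,\dots,z_N$, and a set $\cK$ of real affine functions of $y_1,\dots,y_M$. With $\cF:=\cG\cup\cK\cup\{1\}$, the quantum value is
\begin{align}\label{eq:quantum}
\begin{aligned}
p^*[A,\cF]:=\;&\underset{(\cH,\psi,E_\alpha,D_\beta)}{\text{maximize}}
& &\sum_{\alpha,\beta}A_{\alpha,\beta}\ip{\psi}{E_\alpha D_\beta\psi}\\
&\text{subject to}
& &[E_\alpha,D_\beta]=0\quad\forall\alpha,\beta\\
& & &g(E_1,\dots,E_N)\succeq0\quad\forall g\in\cG\\
& & &k(D_1,\dots,D_M)\succeq0\quad\forall k\in\cK\,.
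\end{aligned}
\end{align}
Here $\psi$ is a unit vector in an arbitrary Hilbert space $\cH$, and $E_\alpha,D_\beta$ are bounded Hermitian operators. Inner products are linear in the second argument. The value of a program is a supremum, equal to $-\infty$ if the program is infeasible. The following hypothesis enters only in the convergence statement.

\begin{assumption}\label{ass:bounded}
There is a constant $C>0$ such that $\|E_\alpha\|,\|D_\beta\|\le C$ for every feasible solution of~\eqref{eq:quantum}.
\end{assumption}

\subsection{The Hierarchy}

Write $(x_1,\dots,x_{N+M}):=(z_1,\dots,z_N,y_1,\dots,y_M)$ and $x_0:=1$, so that each $f\in\cF$ has the form $f=\sum_{i\ge0}f^ix_i$. For words $u,v$ in the letters $1,\dots,N+M$, let $u\circ v$ be the concatenation and $u^*$ the reversal. Both $\emptyset$ and $(0)$ denote the empty word.

The variable at level $n$ is a matrix $\Omega^n$ indexed by the words of length at most $n$. For $f,\hat f\in\cF$ its localizing matrix has the entries
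\begin{align}\label{eq:localizing}
\Omega^n[f,\hat f]_{(r,u),(s,v)}:=\sum_{i,j=0}^{N+M}f^i\hat f^j\,\Omega^n_{r^*\circ(i)\circ s,\;u^*\circ(j)\circ v}\,.
\end{align}
The words $r,s$ have length at most $\lfloor n/2\rfloor$ if $f=1$, and at most $\lfloor (n-1)/2\rfloor$ otherwise. The same rule applies to $u,v$ and $\hat f$. The hierarchy of~\cite{BFS16} is\footnote{For even $n$, the pair $(1,f)$ with these word lengths is not listed in~\cite{BFS16}. It is implied by the pair $(f,1)$: as $\Omega^n$ is Hermitian, the two matrices are complex conjugates up to a reordering of the indices. Also, the feasible set is convex and closed under complex conjugation, so taking the real part of the objective is the same as restricting to real matrices.}
\begin{align}\label{eq:sdp}
\begin{aligned}
\sdp_n[A,\cF]:=\;&\underset{\Omega^n}{\text{maximize}}
& &\re\sum_{\alpha,\beta}A_{\alpha,\beta}\,\Omega^n_{(\alpha),(N+\beta)}\\
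&\text{subject to}
& &\Omega^n\succeq0,\quad\Omega^n_{\emptyset,\emptyset}=1\\
& & &\Omega^n[f,\hat f]\succeq0\quad\forall f,\hat f\in\cF\,.
\end{aligned}
\end{align}
A feasible matrix stays feasible when restricted to shorter words, so $\sdp_n[A,\cF]$ is non-increasing in $n$. We can now state the result to be proved.

\begin{theorem}[{\cite[Theorem 2.3]{BFS16}}]\label{thm:main}
Every level $n\ge1$ satisfies
\begin{align}\label{eq:upper}
p^*[A,\cF]\le\sdp_n[A,\cF]\,.
\end{align}
If Assumption~\ref{ass:bounded} holds, then in addition
\begin{align}\label{eq:limit}
p^*[A,\cF]=\lim_{n\to\infty}\sdp_n[A,\cF]\,.
\end{align}
\end{theorem}

We prove~\eqref{eq:upper} in Section~\ref{sec:upper} and~\eqref{eq:limit} in Appendix~\ref{app:convergence}.

\subsection{Finite-Dimensional Picture}

The following example is only a guide to the proof. Let $\cH$ be the space of $d\times d$ matrices with the Hilbert--Schmidt inner product, and let $\psi=\sigma^{1/2}$ for an invertible density matrix $\sigma$. Suppose the $D_\beta$ act by left multiplication and the $E_\alpha$ by right multiplication. The map $J\xi=\xi^*$ exchanges the two sides, so $JE_\alpha J$ acts on the left as well. The operator $\Delta$ of the next section is $\xi\mapsto\sigma\xi\sigma^{-1}$. Lemma~\ref{lem:resolvent} then expresses a familiar fact: the solution $Y$ of the Lyapunov equation $\rho Y+Y\rho=B$, here with $\rho=\mathrm{diag}(t_i)\otimes\sigma$, is positive semidefinite whenever $B$ is.

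\section{Upper Bounds for General Hilbert Spaces}\label{sec:upper}

\subsection{Preparation}

We write $\mathcal S'$ for the set of bounded operators commuting with a set $\mathcal S$. If $\mathcal S$ is closed under adjoints, then $\mathcal S'$ is a unital $C^*$-algebra, and $\mathcal S'''=\mathcal S'$. Fix a feasible solution of~\eqref{eq:quantum}. We begin with two standard constructions.

\begin{lemma}\label{lem:cyclic}
Without changing the numbers $\ip{\psi}{E_\alpha D_\beta\psi}$, we may assume that $D_\beta\in\cM$ and $E_\alpha\in\cN$, where $\cM=\cN'$ and $\cN=\cM'$ are $C^*$-algebras such that both $\cM\psi$ and $\cN\psi$ are dense in $\cH$.
\end{lemma}

\begin{proof}
The algebras $\cM_0:=\{E_1,\dots,E_N\}'$ and $\cN_0:=\cM_0'$ have all these properties except possibly density. Let $P$ and $Q$ project onto the closures of $\cN_0\psi$ and $\cM_0\psi$, respectively. Then $P\in\cN_0'=\cM_0$ and $Q\in\cN_0$. Hence $R:=PQ$ is a projection that fixes $\psi$, and
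\[
RaRbR=RabR=RbRaR\qquad\forall a\in\cM_0,\ b\in\cN_0\,.
\]
So the operators $RE_\alpha R$ and $RD_\beta R$ on $R\cH$ commute and give the same numbers. They satisfy the constraints because these are affine. Both $R\cM_0\psi$ and $R\cN_0\psi$ are dense in $R\cH$. On this space we take $\cM:=(R\cN_0R)'\supseteq R\cM_0R$ and $\cN:=\cM'\supseteq R\cN_0R$.
\end{proof}

Next, consider the anti-linear map $a\psi\mapsto a^*\psi$ on $\cM\psi$, as in~\cite[Section 2.5.2]{BR87}. For $a\in\cM$ and $b\in\cN$ we have $\ip{a^*\psi}{b\psi}=\ip{b^*\psi}{a\psi}$. As $\cN\psi$ is dense, this shows that the map is well defined and closable, and that its closure $S$ satisfies $S^*b\psi=b^*\psi$. The graph of $S$ is symmetric, so $S=S^{-1}$. Thus in the polar decomposition
\[
S=J\Delta^{1/2},\qquad\Delta:=S^*S\,,
\]
the operator $J$ is anti-unitary, and $\Delta$ is positive, self-adjoint and injective. Since $S=S^{-1}=J^{-1}(J\Delta^{-1/2}J^{-1})$ is a polar decomposition as well, uniqueness gives $J^2=1$ and $S^*=\Delta^{1/2}J=J\Delta^{-1/2}$. Together with $S\psi=S^*\psi=\psi$, this yields
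\begin{align}\label{eq:polar}
J\psi=\psi,\qquad\Delta^{1/2}a\psi=Ja^*\psi\quad\forall a\in\cM,\qquad\Delta^{-1/2}b\psi=Jb^*\psi\quad\forall b\in\cN\,.
\end{align}
By the definition of the closure, $\cM\psi$ is dense in the domain of $\Delta^{1/2}$ for the graph norm.

\subsection{Positivity}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:resolvent}
For finitely many $b_i,c_i\in\cN$ and $t_i>0$ we have
\begin{align}\label{eq:resolvent}
\sum_{i,j}\ip{c_j^*c_i\psi}{(t_j+t_i\Delta)^{-1}b_j^*b_i\psi}\ge0\,.
\end{align}
\end{lemma}

\begin{proof}
On the $C^*$-algebra of matrices $Y=(a_{ij})$ with entries in $\cM$, define the positive functionals
\[
\varphi(Y):=\sum_it_i\ip{\psi}{a_{ii}\psi},\qquad
\tau_b(Y):=\sum_{i,j}\ip{b_i\psi}{a_{ij}b_j\psi}=\sum_{i,j}\ip{b_j^*b_i\psi}{a_{ij}\psi}\,,
\]
and likewise $\tau_c$. We approximate the vectors $\eta_{ij}:=(t_j+t_i\Delta)^{-1}b_j^*b_i\psi$ by the vectors $a_{ij}\psi$, and measure the error by
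\[
\delta(Y):=\sum_{i,j}\big\|(t_j+t_i\Delta)^{1/2}(a_{ij}\psi-\eta_{ij})\big\|^2\,.
\]
Each $\eta_{ij}$ lies in the domain of $\Delta$, so $\inf_Y\delta(Y)=0$ by density in the graph norm. By~\eqref{eq:polar} we have $\|(t_j+t_i\Delta)^{1/2}a\psi\|^2=t_j\|a\psi\|^2+t_i\|a^*\psi\|^2$. Expanding the squares therefore gives
\[
\delta(Y)=\varphi(Y^*Y+YY^*)-2\re\tau_b(Y)+\delta(0)\,.
\]
Write $Y=H+\mathrm iK$ with $H,K$ Hermitian, and let $H_+$ be the positive part of $H$. Then
\[
Y^*Y+YY^*=2H^2+2K^2\succeq2H_+^2\qquad\text{and}\qquad\re\tau_b(Y)=\tau_b(H)\le\tau_b(H_+)\,,
\]
so $\delta(H_+)\le\delta(Y)$. Hence $\delta(Y)\to0$ along a sequence of \emph{positive} matrices $Y$. Along this sequence $a_{ij}\psi\to\eta_{ij}$, because $t_j+t_i\Delta\succeq t_j>0$. The sum in~\eqref{eq:resolvent} is thus the limit of the numbers $\tau_c(Y)\ge0$.
\end{proof}

We now spread the weights evenly on a logarithmic scale. This turns the resolvent into $\Delta^{-1/2}$.

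\begin{lemma}\label{lem:average}
For finitely many $b_i,c_i\in\cN$ we have
\begin{align}\label{eq:positive}
\sum_{i,j}\ip{c_j^*c_i\psi}{Jb_i^*b_j\psi}\ge0\,.
\end{align}
\end{lemma}

\begin{proof}
Let $G(s):=(e^{-s}+e^s\Delta)^{-1}$, a norm-continuous function of $s\in\mathbb R$. Given finitely many reals $s_\mu$, apply Lemma~\ref{lem:resolvent} to the operators $e^{s_\mu}b_i$, $c_i$ and the weights $e^{2s_\mu}$, indexed by the pairs $(i,\mu)$. The result is
\[
\sum_{i,j}\Big\langle c_j^*c_i\psi\,\Big|\,\sum_{\mu,\nu}G(s_\mu-s_\nu)\,b_j^*b_i\psi\Big\rangle\ge0\,.
\]
By taking Riemann sums, we may replace the inner sum by $\frac1T\int_0^T\!\int_0^TG(s-s')\,ds\,ds'=h_T(\Delta)$. Here, for $\lambda>0$ and $T\to\infty$,
\[
h_T(\lambda):=\int_{-T}^T\Big(1-\frac{|s|}T\Big)\frac{ds}{e^{-s}+\lambda e^s}\quad\text{increases to}\quad\int_0^\infty\frac{dt}{1+\lambda t^2}=\frac\pi2\,\lambda^{-1/2}\,.
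\]
By~\eqref{eq:polar}, the vector $b_j^*b_i\psi$ lies in the domain of $\Delta^{-1/2}$. The spectral theorem and dominated convergence give $h_T(\Delta)b_j^*b_i\psi\to\frac\pi2\Delta^{-1/2}b_j^*b_i\psi=\frac\pi2Jb_i^*b_j\psi$.
\end{proof}

\subsection{Exchanging the Players}

The inequality~\eqref{eq:positive} forces $J$ to behave like a transpose.

\begin{proposition}\label{prop:swap}
We have $J\cN J\subseteq\cM$ and $J\cM J\subseteq\cN$.
\end{proposition}

\begin{proof}
If a bounded operator $Z$ satisfies $Zc\psi=cZ\psi$ for all $c\in\cN$, then $Z\in\cN'=\cM$. Indeed, $Zcc'\psi=cc'Z\psi=cZc'\psi$ for all $c'\in\cN$, and $\cN\psi$ is dense. The same test holds with $\cM$ and $\cN$ interchanged.

Scalar coefficients can be absorbed into the $c_i$, so~\eqref{eq:positive} says that its summand is a positive semidefinite kernel on $\cN\times\cN$. Hence there are vectors $\zeta(b,c)$ in some Hilbert space with
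\[
\ip{\zeta(b,c)}{\zeta(b',c')}=\ip{c'^*c\psi}{Jb^*b'\psi}\qquad\forall b,c,b',c'\in\cN\,.
\]
Two special cases are
\begin{align}
\ip{\zeta(1,c')}{\zeta(b,c)}&=\ip{c'\psi}{cJb\psi}\,,\label{eq:gram1}\\
\ip{\zeta(b,c)}{\zeta(b',1)}&=\ip{JbJc\psi}{Jb'\psi}\,.\label{eq:gram2}
\end{align}
Expanding the square with these formulas, we find $\|\zeta(1,c')-\zeta(b',1)\|^2=\|c'\psi-Jb'\psi\|^2$. As $\cN\psi$ is dense, we can let $c'\psi\to Jb'\psi$ in~\eqref{eq:gram1}, which gives
\[
\ip{\zeta(b',1)}{\zeta(b,c)}=\ip{Jb'\psi}{cJb\psi}\,.
\]
The vectors $Jb'\psi$ are dense, so comparison with~\eqref{eq:gram2} shows that $JbJc\psi=cJb\psi=cJbJ\psi$. By the test, $JbJ\in\cM$.

For the second inclusion we follow~\cite{RvD77}. Let $a,a'\in\cM$ and $b\in\cN$. We have just seen that $w:=a^*JbJ$ lies in $\cM$. By~\eqref{eq:polar} and the symmetry of $\Delta^{1/2}$, we have $\ip{Ja'\psi}{w\psi}=\ip{a'^*\psi}{Jw^*\psi}$. Therefore
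\[
\ip{b\psi}{JaJa'\psi}=\ip{aJa'\psi}{Jb\psi}=\ip{Ja'\psi}{w\psi}=\ip{a'^*\psi}{b^*Ja\psi}=\ip{b\psi}{a'Ja\psi}\,.
\]
So $JaJa'\psi=a'JaJ\psi$, and the test gives $JaJ\in\cN$.
\end{proof}

\subsection{The Moment Matrix}

It remains to write down a feasible point, for which we use the same formula as~\cite{BFS16}.

\begin{proof}[Proof of~\eqref{eq:upper}]
Put $X_\alpha:=JE_\alpha J$ and $X_{N+\beta}:=D_\beta$. These Hermitian operators lie in $\cM$ by Proposition~\ref{prop:swap}. Since the constraints have real coefficients, $f(X)\succeq0$ for all $f\in\cF$. For a word $u$ let $X_u:=X_{u_1}\cdots X_{u_\ell}$, and define
\[
\Omega^n_{u,v}:=\ip{\psi}{JX_uJX_v\psi}=\ip{\Delta^{1/2}X_u\psi}{X_v\psi}\,,
\]
where the equality holds by~\eqref{eq:polar}. The second expression shows that $\Omega^n\succeq0$. The first shows that $\Omega^n_{\emptyset,\emptyset}=1$ and $\Omega^n_{(\alpha),(N+\beta)}=\ip{\psi}{E_\alpha D_\beta\psi}$. By Proposition~\ref{prop:swap}, the algebra $J\cM J$ commutes with $\cM$. With $\xi_{r,u}:=JX_rJX_u\psi$, the entries~\eqref{eq:localizing} thus become
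\[
\Omega^n[f,\hat f]_{(r,u),(s,v)}=\ip{\xi_{r,u}}{Jf(X)J\,\hat f(X)\,\xi_{s,v}}\,.
\]
The operators $Jf(X)J$ and $\hat f(X)$ are positive and commute, so their product is positive and $\Omega^n[f,\hat f]\succeq0$. Every feasible solution of~\eqref{eq:quantum} therefore yields a feasible point of~\eqref{eq:sdp} with the same value.
\end{proof}

\subsection{Relations to Earlier Proofs}\label{sec:earlier}

The statement of Proposition~\ref{prop:swap} is Tomita's~\cite{Tak70}. In~\cite{BFS16} it is imported through~\cite{Wor72}, and then combined with an auxiliary program over $C^*$-algebras and a Radon--Nikodym argument. Lin's approximation of commuting strategies by strategies on tracial algebras~\cite{Lin23} is another way to obtain a transpose, but it relies on Tomita--Takesaki theory too.

Among the short proofs of Tomita's theorem, the closest to ours is that of Rieffel and Van Daele~\cite{RvD77}. They start from a version of Sakai's linear Radon--Nikodym theorem~\cite{Sak71} with a complex parameter, derive an operator equation, solve it by contour integration, and conclude by the uniqueness of an integral transform. Sorce~\cite{Sor23} uses a complex resolvent estimate, contour integrals and Carlson's theorem. Both establish that $\Delta^{\mathrm it}\cM\Delta^{-\mathrm it}=\cM$, which the hierarchy does not need and which we do not prove. From~\cite{RvD77} we have taken the idea of starting with Sakai's theorem, and the last paragraph of the proof of Proposition~\ref{prop:swap}.

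Lemma~\ref{lem:resolvent} is a weak form of Sakai's theorem for matrices over $\cM$. It is proved by the truncation argument of Beurling and Deny~\cite{BD58}, and the use of such matrices with a diagonal weight goes back to Connes~\cite{Con73}. The average in Lemma~\ref{lem:average} is Fej\'er's. Its weights play a role similar to that of the embezzling states of Regev and Vidick~\cite{RV14}. In finite dimensions, the link between positive definite functions and complete positivity of functions of $\Delta$ is well known; see, e.g.,~\cite{HKPR13}.

For the convergence, \cite{BFS16} offers a reduction to the NPA theorem, as well as a direct proof using the Positivstellensatz of~\cite{HM04} and a maximal $C^*$-tensor product. The proof below is the moment argument of~\cite{NPA08,PNA10}.

\appendix

\section{Asymptotic Convergence}\label{app:convergence}

Let $\Sigma_\infty$ be the free complex $*$-algebra on the Hermitian symbols $x_1,\dots,x_{N+M}$, with monomials $x_u$. The $*$-algebra $\Sigma_\infty\otimes\Sigma_\infty$ has the generators $x_i\otimes1$ and $1\otimes x_i$, and $\deg$ denotes the total degree in these. We view a feasible $\Omega^n$ as the linear functional $L_n(x_u\otimes x_v):=\Omega^n_{u,v}$. Then $L_n(1)=1$, and with $m:=\lfloor(n-1)/2\rfloor$ the localizing constraints give
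\begin{align}\label{eq:functional}
L_n\big(q^*(f\otimes\hat f)q\big)\ge0\qquad\forall f,\hat f\in\cF,\ \deg q\le m\,.
\end{align}

\begin{proof}[Proof of~\eqref{eq:limit}]
By~\eqref{eq:functional}, the real point with coordinates $\re L_n(1\otimes x_i)$ satisfies all constraints. So if there is no feasible real point, then every level equals $-\infty$, and so does $p^*[A,\cF]$ by~\eqref{eq:upper}. From now on we suppose that there is one, and we write $\mathrm{ev}$ for evaluation at it.

We claim that the functions $C\pm x_i$ lie in the closed convex cone generated by $\cF$. By the separation theorem, it suffices to show that $\theta(C\pm x_i)\ge0$ for every linear functional $\theta$ on the real affine functions that is non-negative on $\cF$. For $\varepsilon>0$, the functional $\theta+\varepsilon\,\mathrm{ev}$ is non-negative on $\cF$ and positive on $1$. It is therefore a positive multiple of evaluation at a feasible real point. By Assumption~\ref{ass:bounded} with $\cH=\mathbb C$, it is non-negative on $C\pm x_i$. Letting $\varepsilon\to0$ proves the claim.

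By linearity and continuity, \eqref{eq:functional} extends to all $f,\hat f$ in this cone. For each generator $x$, the identity
\[
2C(C^2-x^2)=(C+x)(C-x)(C+x)+(C-x)(C+x)(C-x)
\]
then yields
\begin{align}\label{eq:bounded}
L_n(q^*x^2q)\le C^2L_n(q^*q)\qquad\text{for }\deg q<m\,.
\end{align}
By Cauchy--Schwarz and induction, $|L_n(w)|^2\le L_n(w^*w)\le C^{2\deg w}$ for every monomial $w$ of degree at most $m$. Together with~\eqref{eq:upper}, this shows that $\sdp_n[A,\cF]$ is finite for $n\ge5$.

Now choose $L_n$ with value within $1/n$ of the optimum. A diagonal subsequence converges on every monomial. The limit $L$ is a linear functional on $\Sigma_\infty\otimes\Sigma_\infty$ with $L(1)=1$ that satisfies~\eqref{eq:functional} and~\eqref{eq:bounded} for all $q$.

Let $\cH$ be the Hilbert space obtained from the positive semidefinite form $\ip{q}{q'}:=L(q^*q')$, and let $\psi$ be the class of $1$. By~\eqref{eq:bounded}, left multiplication by $z_\alpha\otimes1$ and by $1\otimes y_\beta$ defines bounded Hermitian operators $E_\alpha$ and $D_\beta$ on $\cH$. Each $E_\alpha$ commutes with each $D_\beta$, and the constraints hold by~\eqref{eq:functional} for the pairs $(g,1)$ and $(1,k)$. Hence
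\[
p^*[A,\cF]\ge\sum_{\alpha,\beta}A_{\alpha,\beta}\ip{\psi}{E_\alpha D_\beta\psi}=\re\sum_{\alpha,\beta}A_{\alpha,\beta}L(z_\alpha\otimes y_\beta)=\lim_{n\to\infty}\sdp_n[A,\cF]\,.
\]
The reverse inequality follows from~\eqref{eq:upper}.
\end{proof}

\end{document}
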